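\documentclass[10pt,onecolumn,twoside]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em} \vspace{1ex}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OOO}{\mathcal{O}}
\newcommand{\NNN}{\mathcal{N}}
\newcommand{\RRR}{\mathcal{R}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Partial Sparse Recovery at Every Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector in $\RR^N$ that is arbitrary on a known set of $r$ indices and has $t$ further
non-zero components can be sought by minimizing the $\ell_1$-norm outside the known set.
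We determine how many rows a single matrix needs for this method to succeed for all such
vectors and all locations of the known set. With $s=r+t$, the answer is
$s\log(2N/t)/\log(2s/t)$ up to absolute constants. In particular, $\OOO(s)$ measurements
suffice when $N$ is polynomial in $s$ and $t\le s^{1-\gamma}$ for a fixed $\gamma>0$,
whereas earlier guarantees need order $s\log(N/s)$. For Gaussian matrices we prove a sharp
phase transition at $r+2\log\binom Nr/\log(r/t)$ measurements as $r/t\to\infty$.
We also treat noisy measurements and iterative support detection.
\end{abstract}

\begin{IEEEkeywords}
Partial sparse recovery, compressed sensing, truncated null space property,
phase transition, spread measures.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} basic method of Compressed Sensing reconstructs a sparse vector
$\bar x\in\RR^N$ from $y=A\bar x$, where $A\in\RR^{k\times N}$, by solving
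\begin{equation}\label{bp}
\min\|x\|_1\quad\operatorname{s.t.}\quad Ax=y.
\end{equation}
A single matrix with order $s\log(N/s)$ rows can serve all $s$-sparse vectors, and no matrix
does better~\cite{FPRU,FR}. Suppose now that the decoder is given a set $T$ of $r$ indices
outside of which $\bar x$ has at most $t=s-r$ non-zero components. It is then natural to solve
\begin{equation}\label{pbp}
\min\|x_{T^c}\|_1\quad\operatorname{s.t.}\quad Ax=y.
\end{equation}
This problem appears in dynamic imaging~\cite{VL}, in iterative support
detection~\cite{WY}, and in the computation of sparse Hessians~\cite{BSV12}.
The main question about it is how many measurements the knowledge of $T$ saves.

The available answers are of two kinds. In the first, $T$ is fixed before the matrix is drawn.
Bandeira, Scheinberg, and Vicente~\cite{BSV} characterized recovery by a partial null space
property, and showed that $\OOO(s+t\log(N/t))$ Gaussian measurements suffice. Mansour and
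Saab~\cite{MS} obtained bounds of this type for weighted $\ell_1$-minimization, and
Stojnic~\cite{Sto} described the threshold for a fixed signal. In the second kind, one matrix
must work for every $T$. Such a guarantee is needed when $T$ may depend on $A$, for
instance when it is computed from the measurements. Vaswani and Lu~\cite{VL},
Jacques~\cite{Jac}, and Friedlander et al.~\cite{FMSY} gave sufficient conditions in terms
of restricted isometry constants. The exact condition is the truncated null space
property of Wang and Yin~\cite{WY} (see also~\cite{HSIG}). To our knowledge, the best
number of measurements obtained for the second problem is $\OOO(s\log(N/s))$, which is also
the number needed with no information on the support.

In this paper we solve the second problem. The smallest number of rows for which some
matrix makes~(\ref{pbp}) succeed at every location is, up to absolute constants,
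\begin{equation}\label{law}
s\,\frac{\log(2N/t)}{\log(2s/t)}\;=\;s+\frac{s\log(N/s)}{\log(2s/t)}
\end{equation}
(Theorems~\ref{th:lower} and~\ref{th:order}). For Gaussian matrices and $r/t\to\infty$,
we prove that the probability of success passes from $0$ to $1$ at
\begin{equation}\label{threshold}
k\;=\;(1+o(1))\left(r+\frac{2\log\binom Nr}{\log(r/t)}\right)
\end{equation}
(Theorem~\ref{th:sharp}). For example, this is $(1+o(1))r$ when $N=\OOO(r)$ and $t=o(r)$,
and it is $(2\alpha-1+o(1))r$ when $N=r^\alpha$ and $t$ is bounded. In these examples no
matrix with so few rows allows~(\ref{bp}) to recover all $s$-sparse vectors. Moreover, a
Gaussian matrix can be badly conditioned at some locations while~(\ref{pbp}) still succeeds at
all of them. We therefore use a small ball estimate in place of restricted isometry.
To prove failure below~(\ref{threshold}), we adapt the argument by which Park and
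Pham~\cite{PP} proved the Kahn--Kalai conjecture.

\subsection{Notation}
Throughout, $r\ge0$, $t\ge1$, $s=r+t$, $2\le s\le N/2$, and $m=k-r$.
We write $[N]=\{1,\dots,N\}$, and $\NNN(A)$, $\RRR(A)$ for the kernel and the range of $A$.
The matrix $A_T$ consists of the columns indexed by $T$. The vector $v_T$ is the restriction
of $v$ to $T$, padded with zeros when convenient. We let $v_1^*\ge v_2^*\ge\cdots$ be the
sorted absolute values of the components of $v$, followed by zeros, and put
$\sigma_t(v)_1=\sum_{j>t}v_j^*$. A Gaussian matrix or vector has independent $N(0,1)$
entries. For a bounded set $K$, we put $w(K)=\EE\sup_{v\in K}|\langle g,v\rangle|$ with $g$
Gaussian. Logarithms are natural, and $c,C,C_0,C_1,\dots$ are positive absolute constants, of
which $c$ and $C$ may change from line to line.

\section{Partial sparse recovery at a fixed location}

The success of~(\ref{pbp}) for a given $T$ is governed by the following property. It is
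the one defined in~\cite{BSV}, rewritten in terms of $\NNN(A)$.

\begin{definition}[Partial Null Space Property]
The matrix $A$ has the partial NSP of order $t$ at $T$ if
\begin{equation}\label{nsp}
\|v_S\|_1\;<\;\|v_{(S\cup T)^c}\|_1
\end{equation}
for all $v\in\NNN(A)\setminus\{0\}$ and all $S\subset T^c$ with $|S|\le t$.
\end{definition}

The case $S=\emptyset$ says that the columns of $A_T$ are linearly independent.

\begin{theorem}\label{th:bsv}\cite[Theorem III.1]{BSV}
The matrix $A$ has the partial NSP of order $t$ at $T$ exactly when every $\bar x$ with
$\|\bar x_{T^c}\|_0\le t$ is the unique solution of~(\ref{pbp}) for $y=A\bar x$.
\end{theorem}

We also take from~\cite{BSV} the device of projecting onto $\RRR(A_T)^\perp$, which turns
(\ref{pbp}) into an instance of~(\ref{bp}) with $m$ equations.

\section{Partial sparse recovery at every location}

We now ask one matrix to serve all sets $T$.

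\begin{definition}[Universal Partial NSP]
The matrix $A$ has the universal partial NSP of order $(r,t)$ if it has the partial NSP of
order $t$ at every $T\subset[N]$ with $|T|=r$.
\end{definition}

This is the strict form of the truncated null space property of~\cite{WY}. By
Theorem~\ref{th:bsv}, it is equivalent to exact recovery at every location.
Enlarging $T$ only decreases the right hand side of~(\ref{nsp}), so the property gives
(\ref{nsp}) for all disjoint $S,T$ with $|S|\le t$ and $|T|\le r$.

The next theorem holds for all matrices. Its proof adapts the volume arguments
of~\cite{DIPW,FPRU}.

\begin{theorem}\label{th:lower}
Let $A\in\RR^{k\times N}$ have the universal partial NSP of order $(r,t)$. Then $k\ge s$ and
\begin{equation}\label{packing}
k\log\left(1+\frac{8s}{t}\right)\;\ge\;
\left(\left\lfloor\frac s2\right\rfloor-\frac t8\right)\log\frac Ns-\frac s2\log2 .
\end{equation}
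Consequently,
\[
k\;\ge\;\frac{s}{26}\,\frac{\log(2N/t)}{\log(2s/t)}.
\]
\end{theorem}

\begin{proof}
By~(\ref{nsp}) the kernel contains no non-zero $s$-sparse vector, so $k\ge s$.

Give $\RRR(A)$ the norm $\|y\|_A=\min\{\|u\|_1:Au=y\}$. Let $z\in\{0,\pm1\}^N$ have $d\le s$
non-zero components. Split its support into sets $S$ and $T$ with $|S|=\min(t,d)$ and
$|T|\le r$. If $Au=Az$, then $z-u\in\NNN(A)$, and~(\ref{nsp}) gives
$|S|-\|u_S\|_1\le\|u_{(S\cup T)^c}\|_1$ (trivially so if $u=z$). Hence
\begin{equation}\label{sep}
\|Az\|_A\;\ge\;\min(t,d).
\end{equation}

Let $h=\lfloor s/2\rfloor$, and choose $h$ disjoint blocks of $b=\lfloor N/h\rfloor\ge N/s$
indices. Consider the $b^h$ vectors with a single $1$ in each block and zeros elsewhere. Their
images lie in the $\|\cdot\|_A$-ball of radius $h$, which is covered by at most $(1+16h/t)^k$
balls of radius $t/8$. If two of the vectors have images in the same small ball, then
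by~(\ref{sep}) they differ in at most $t/4$ components, that is, in at most $t/8$ blocks. Each
small ball thus accounts for at most $2^hb^{t/8}$ vectors. It follows that
$b^h\le(1+8s/t)^k\,2^hb^{t/8}$, which implies~(\ref{packing}).

Finally, $h-t/8\ge s/5$, $\log(1+8s/t)\le4\log(2s/t)$, and
$\frac s2\log2\le k\log(2s/t)$. So~(\ref{packing}) gives $25k\log(2s/t)\ge s\log(N/s)$.
Adding $k\log(2s/t)\ge s\log(2s/t)$ completes the proof.
\end{proof}

Applying the theorem after a projection shows that the excess $k-r$ cannot be logarithmic in
$N$, even when $N$ is proportional to $r$ and $t=1$.

\begin{corollary}\label{cor:excess}
If $A$ has the universal partial NSP of order $(r,t)$, then
$k-r\ge\min\{r,\frac t6(N/t)^c\}$ for an absolute constant $0<c\le1$.
\end{corollary}

\begin{proof}
We have $m\ge t$, and we may assume $m\le r$. Remove $r-m$ columns and project the others onto
the orthogonal complement of their span. This gives a $2m\times N'$ matrix, with
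$N'=N-r+m\ge N/2$, whose kernel vectors are restrictions of those of $A$. It therefore has the
universal partial NSP of order $(m,t)$. If $2(m+t)>N'$, then $m\ge N/6$. Otherwise
Theorem~\ref{th:lower} applies and gives $\log(N/t)\le52\log(4m/t)$.
\end{proof}

\section{Matrices with the universal partial NSP}

At a fixed location, concentration inequalities bound the probability of failure by $e^{-cm}$.
A union bound over $T$ then requires $m$ of order $\log\binom Nr$. The true probability is much
smaller when $m$ is well above $t\log(N/t)$. This is shown by the following small ball form of
Gordon's escape theorem~\cite{Gor}. Estimates of a similar nature are known in convex
geometry (see, e.g.,~\cite{LPT}), and we prove the version that we need. The standard Gaussian
inequalities used here can be found in~\cite{Ver}.

\begin{lemma}\label{lem:small}
Let $K$ be a compact subset of the unit sphere of $\RR^n$, and let $G\in\RR^{m\times n}$ be
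Gaussian. For every $\tau\ge w(K)$,
\[
\PP\left(\min_{v\in K}\|Gv\|_2\le\tau\right)\;\le\;\left(\frac{C_1\tau}{\sqrt m}\right)^m .
\]
\end{lemma}

\begin{proof}
Let $\delta=\tau/\sqrt m$. We may assume $\delta\le1$. By Sudakov's inequality, $K$ has a
$\delta$-net $K_0\subset K$ with $\log|K_0|\le Cw(K)^2/\delta^2\le Cm$. Fix $v_0\in K_0$, let $Q$
be the orthogonal projection onto $v_0^\perp$, and put
\[
K'=\{Qv:v\in K,\ \|v-v_0\|_2\le\delta\},\qquad Y=\max_{u\in K'}\|Gu\|_2 .
\]
The set $K'$ lies in the ball of radius $\delta$, and $w(K')\le w(K)$ by Jensen's inequality.
Chevet's inequality gives $\EE Y\le C(w(K)+\delta\sqrt m)\le C\tau$. Since $Y$ is a
$\delta$-Lipschitz function of $G$, Gaussian concentration gives
$(\EE Y^m)^{1/m}\le\EE Y+C\delta\sqrt m\le C\tau$.

If $v\in K$ is within $\delta$ of $v_0$, then $v=\alpha v_0+Qv$ with $\alpha\ge1/2$. Hence
$\|Gv\|_2\le\tau$ implies $\|Gv_0\|_2\le2(\tau+Y)$. The Gaussian vector $Gv_0$ is independent of
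$GQ$, and so of $Y$. Bounding its density by $(2\pi)^{-m/2}$, we get
\[
\PP\big(\|Gv_0\|_2\le2(\tau+Y)\big)\;\le\;\EE\left(\frac{C(\tau+Y)}{\sqrt m}\right)^m
\;\le\;(C\delta)^m .
\]
A union bound over $K_0$ finishes the proof.
\end{proof}

The cost of asking for every location is measured by
\[
\Lambda\;=\;\binom Nr^{1/m}.
\]

\begin{theorem}\label{th:gauss}
Let $A\in\RR^{k\times N}$ be Gaussian, with $m=k-r\ge1$ and
\begin{equation}\label{cond}
m\;\ge\;C_0\,\Lambda^2\,t\log(eN/t),
\end{equation}
where $C_0\ge1$ is a sufficiently large absolute constant. Put $\tau=\sqrt m/(eC_1\Lambda)$.
With probability at least $1-e^{-m}$, the matrix $A$ has the universal partial NSP of order
$(r,t)$, and
\begin{equation}\label{robust}
\|v_{T^c}\|_2\;\le\;\frac{\|v_{T^c}\|_1}{4\sqrt t}+\frac{\|Av\|_2}{\tau}
\qquad\text{for all }v\in\RR^N\text{ and all }T\text{ with }|T|=r .
\end{equation}
\end{theorem}

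\begin{proof}
Almost surely every $A_T$ has rank $r$. Fix $T$, condition on $A_T$, and let the columns of
$U\in\RR^{k\times m}$ be an orthonormal basis of $\RRR(A_T)^\perp$. Then $G=U^\top A_{T^c}$ is
Gaussian, and $\|Gv_{T^c}\|_2=\|U^\top Av\|_2\le\|Av\|_2$. Let $K$ be the set of unit vectors in
$\RR^{T^c}$ with $\ell_1$-norm at most $4\sqrt t$. We use the standard estimate~\cite{Ver}
\begin{equation}\label{width}
w\big(\{u\in\RR^N:\|u\|_2\le1,\ \|u\|_1\le4\sqrt t\}\big)\;\le\;C\sqrt{t\log(eN/t)}.
\end{equation}
By~(\ref{cond}) it gives $w(K)\le\tau$. Lemma~\ref{lem:small} now shows that
$\min_{u\in K}\|Gu\|_2>\tau$, except with probability $(e\Lambda)^{-m}=e^{-m}/\binom Nr$.

Suppose this holds for every $T$. Given $v$ with $v_{T^c}\ne0$, either
$v_{T^c}/\|v_{T^c}\|_2\in K$, and then $\|v_{T^c}\|_2\le\|Av\|_2/\tau$, or else
$\|v_{T^c}\|_2<\|v_{T^c}\|_1/(4\sqrt t)$. This proves~(\ref{robust}). For $v\in\NNN(A)$ and
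$S\subset T^c$ with $|S|\le t$, it follows that $\|v_S\|_1\le\frac14\|v_{T^c}\|_1$, that is,
\begin{equation}\label{third}
\|v_S\|_1\;\le\;\tfrac13\|v_{(S\cup T)^c}\|_1 .
\end{equation}
If $v\ne0$ then $v_{T^c}\ne0$, so~(\ref{nsp}) holds.
\end{proof}

We can now match the lower bound of Theorem~\ref{th:lower} for all values of the parameters.

\begin{theorem}\label{th:order}
If $k\ge Cs\log(2N/t)/\log(2s/t)$, then~(\ref{cond}) holds. Hence the least number of rows of a
matrix with the universal partial NSP of order $(r,t)$ is within an absolute constant factor
of~(\ref{law}).
\end{theorem}

\begin{proof}
Let $z=2s/t\ge2$. The quantity~(\ref{law}) is at least $r$, so
$m\ge C_2s\log(2N/t)/\log z$ with $C_2=C-1$. Also
$\log\binom Nr\le s\log(eN/s)\le2s\log(2N/t)$. For $C_2\ge8$ this gives
$\Lambda^2\le z^{4/C_2}\le\sqrt z$. Since $\log z\le\sqrt z$,
\[
m\;\ge\;\frac{C_2}{2}\sqrt z\;t\log(2N/t)\;\ge\;\frac{C_2}{4}\,\Lambda^2\,t\log(eN/t),
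\]
and it suffices to have $C_2\ge\max(8,4C_0)$.
\end{proof}

\section{The threshold for Gaussian matrices}

In this section we show that the union bound over $T$ gives the exact threshold to first order.
All parameters vary along a sequence, and ``with high probability'' means with probability
tending to $1$.

We must find $r$ columns of a Gaussian matrix whose span passes very close to a given vector.
Our tool is a version of the spread lemma of~\cite{ALWZ,FKNP}. The proof is the minimal fragment
argument of Park and Pham~\cite{PP}, carried out for Poisson processes and stopped early.
Let $\mu$ be the standard Gaussian measure on $\RR^k$. We identify a matrix $H\in\RR^{k\times r}$
with its set of labeled columns $\{(l,H_l):l\in[r]\}\subset[r]\times\RR^k$.

\begin{definition}[Spread]
A random matrix $X\in\RR^{k\times r}$ is $\kappa$-spread if, for every non-empty $J\subset[r]$,
the law of $X_J$ has density at most $\kappa^{|J|}$ with respect to $\mu^{\otimes J}$.
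\end{definition}

\begin{lemma}\label{lem:spread}
Suppose that some $\kappa$-spread random matrix takes its values in the Borel set
$\HHH\subset\RR^{k\times r}$. Let $W_1,\dots,W_q$ be independent Poisson processes on
$[r]\times\RR^k$, each with intensity $\beta\mu$ on every copy of $\RR^k$. With probability at
least $1-4q\kappa/\beta$, some $H\in\HHH$ satisfies
$|H\setminus(W_1\cup\dots\cup W_q)|\le2^{-q}r$.
\end{lemma}

\begin{proof}
We may assume $\beta\ge4\kappa$. Let $X$ be the spread matrix, drawn independently of the
processes. Put $u_i=2^{-i}r$ and $V_i=W_1\cup\dots\cup W_i$, with $V_0=\emptyset$. Call a finite set
$Z\subset[r]\times\RR^k$ \emph{$i$-good} if some $H\in\HHH$ satisfies $H\setminus V_i\subset Z$
and $|H\setminus V_i|\le u_i$. The set $X$ is $0$-good, and the conclusion holds if it is $q$-good.
It is thus enough to bound by $4\kappa/\beta$ the probability that $X$ is $(i-1)$-good but not
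$i$-good.

Condition on $V_{i-1}$. Call a point of $Z$ \emph{pivotal} if $Z$ is $(i-1)$-good and ceases to be
so when the point is removed. Any $Z$ has at most $u_{i-1}$ pivotal points, since they all lie in
$H\setminus V_{i-1}$ for any $H$ showing that $Z$ is $(i-1)$-good.

Suppose that $X$ is $(i-1)$-good but not $i$-good. Choose $J\subset[r]$, minimal under
inclusion, such that $W_i\cup X_J$ is $(i-1)$-good. All points of $X_J$ are then pivotal in
$W_i\cup X_J$. The corresponding $H$ satisfies $H\setminus V_i\subset X_J$, and $X$ is not
$i$-good, so $|J|>u_i$. As $X$ is $\kappa$-spread, the probability in question is at most
\[
\sum_{j>u_i}\left(\frac\kappa\beta\right)^j\ \sum_{|J|=j}\beta^j\int
\PP\big(\text{all points of $Z$ are pivotal in }W_i\cup Z\big)\,d\mu^{\otimes J}(Z).
\]
By the multivariate Mecke formula~\cite[Chapter 4]{LP}, the inner sum is the expected number of
sets of $j$ pivotal points of $W_i$ with distinct labels. It is therefore at most
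$\binom{\lfloor u_{i-1}\rfloor}{j}$. With $j_0=\lfloor u_i\rfloor+1$, the whole sum is at most
$2^{u_{i-1}}(\kappa/\beta)^{j_0}\le(4\kappa/\beta)^{j_0}\le4\kappa/\beta$.
\end{proof}

A volume computation shows that $r$-sparse combinations of $n$ vectors cannot approximate a typical
unit vector of $\RR^{r+m}$ to much better than $\binom nr^{-1/m}$ (see~\cite{FRGR}). The next
proposition says that Gaussian vectors achieve this exponent. A related covering theorem, for
sparse regression codes with prescribed coefficients, is proved in~\cite{VJT}.

\begin{proposition}\label{prop:cover}
Fix $0<\gamma<1$. Let $k=r+m$ with $m\ge1$, and write $L=\log(1/\eps)$ and $\nu=\log(n/r)$. Assume
\[
L\to\infty,\qquad L\le r,\qquad \nu/\log L\to\infty,\qquad mL\le(1-\gamma)\,r\nu .
\]
Let $G\in\RR^{k\times n}$ be Gaussian and let $y$ be a fixed unit vector. With high probability,
there is an $r$-sparse $x$ with $\|y-Gx\|_2\le136\,\eps$.
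\end{proposition}

\begin{proof}
By rotation invariance we take $y=e_1$. Put $\lambda=\sqrt{k/r}\ge1$ and
$\mathcal Q=r^{-1/2}[1,2]^r$. Write a matrix in $\RR^{k\times r}$ as its first row $\xi$ followed by a
block $M\in\RR^{(k-1)\times r}$. Let $\HHH$ be the closed set defined by
\[
\xi\in[\lambda,2\lambda]^r,\qquad\|M\|_2\le32\sqrt k,\qquad
\min_{z\in\mathcal Q}\|Mz\|_2\le4\eps\sqrt k .
\]
We construct a spread random matrix in $\HHH$ and then apply Lemma~\ref{lem:spread}. Densities of
$\xi$ and $M$ are taken with respect to standard Gaussian measure.

\emph{Step 1: a planted distribution.}
Let the $\xi_l$ be independent $N(0,1)$ variables conditioned to lie in $[\lambda,2\lambda]$. Each has
density at most $e^{3\lambda^2}=e^{3k/r}$. Independently, choose $z$ uniformly in $\mathcal Q$, and
set $\rho_J^2=\eps^2+\|z_{J^c}\|_2^2$ for $J\subset[r]$. Given $z$, let $M$ have density
$(\rho_\emptyset/\eps)^{k-1}\exp(-\|Mz\|_2^2/2\eps^2)$. Integrating out the columns outside $J$,
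and then $z$, shows that $M_J$ has density
\begin{equation}\label{fJ}
f_J(M_J)\;=\;\EE_z\left[\left(\frac{\rho_\emptyset}{\rho_J}\right)^{k-1}
\exp\left(-\frac{\|M_Jz_J\|_2^2}{2\rho_J^2}\right)\right].
\end{equation}
Given $z$, the rows of $M$ are independent centered normal vectors with covariance
$(I+zz^\top/\eps^2)^{-1}\preceq I$. Hence $\EE\|M\|_2\le2\sqrt k$ and $\EE\|Mz\|_2^2\le\eps^2k$. By
Markov's inequality, $(\xi,M)\in\HHH$ with probability at least $7/8$.

\emph{Step 2: bounds on the marginals.}
Let $j=|J|$ and $d=\lceil r/L\rceil$. Then $d\le2r/L$, so $d\le r/2$ eventually. We have
$\rho_\emptyset^2\le5$, $\rho_\emptyset^2-\rho_J^2\le4j/r$, and $\rho_J^2\ge(r-j)/r$.
Dropping the exponential in~(\ref{fJ}) gives
\begin{equation}\label{smallJ}
f_J\le e^{4kj/r}\quad\text{if }j\le r/2,\qquad\qquad f_J\le(5L)^{k/2}\quad\text{if }j\le r-d .
\end{equation}
For larger $J$ we use the average over $z$. For $I\subset[r]$ with $|I|=r-d$, define
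\[
D_I\;=\;r^{(r-d)/2}\det(M_I^\top M_I)^{-1/2}.
\]
If $j>r-d$, choose such an $I$ inside $J$. The number $\rho_J$ does not depend on $z_I$, and the
Lebesgue density of $z_I$ is at most $r^{(r-d)/2}$. Extending the integral over $z_I$ to all of
$\RR^I$, we find that the average over $z_I$ of the exponential in~(\ref{fJ}) is at most
$(2\pi\rho_J^2)^{(r-d)/2}D_I$. Since $\rho_J\ge\eps$ and $k-1-(r-d)=m+d-1$, we obtain
\begin{equation}\label{largeJ}
f_J\;\le\;C^k\,\eps^{-(m+d)}D_I .
\end{equation}

\emph{Step 3: conditioning.}
Under Gaussian measure, $\det(M_I^\top M_I)^{1/2}$ is a product of independent $\chi$ variables with
$k-1,k-2,\dots,m+d$ degrees of freedom. The product of these integers is at least
$r!/d!\ge(r/e)^{r-d}$, and $\EE\chi_a^{-1}\le2/\sqrt a$ for $a\ge2$. So the Gaussian mean of $D_I$ is
at most $4^r$. By~(\ref{smallJ}), its planted mean is at most $4^r(5L)^{k/2}$. Markov's inequality and
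a union bound show that, with planted probability at least $7/8$,
\begin{equation}\label{det}
D_I\;\le\;8^{r+1}(5L)^{k/2}\qquad\text{for all }I\text{ with }|I|=r-d .
\end{equation}
Let $X$ be $(\xi,M)$ conditioned on~(\ref{det}) and on membership in $\HHH$. The conditioning at most
doubles each marginal density. Moreover, for $J\supset I$, the density of $X_J$ vanishes wherever
$D_I$ violates~(\ref{det}). By~(\ref{smallJ}), (\ref{largeJ}), and the bound on the density of
$\xi_l$, the matrix $X$ is $\kappa$-spread with
\[
\log\kappa\;=\;C\,\frac kr\log L+\frac{(m+d)L}{r-d}
\;\le\;C\left(1+\frac\nu L\right)\log L+\frac{(1-\gamma)\nu+2}{1-2/L}
\;=\;(1-\gamma+o(1))\,\nu .
\]

\emph{Step 4: selecting the columns.}
Let $q=\lceil2L/\log2\rceil$ and $\beta=n/(2qr)$. The total number of points of $W_1,\dots,W_q$ is
Poisson with mean $n/2$, so it is at most $n$ with high probability. We may therefore use distinct
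columns of $G$ as the vector parts of these points. Since $4q\kappa/\beta=8q^2\kappa e^{-\nu}\to0$,
Lemma~\ref{lem:spread} gives, with high probability, a matrix $H=(\xi,M)\in\HHH$ whose columns are
columns of $G$, apart from a set $U$ of at most $\eps^2r$ of them.

Take $z\in\mathcal Q$ with $\|Mz\|_2\le4\eps\sqrt k$, and note that $\|z_U\|_2\le2\eps$. The first
component of $Hz_{U^c}$ is a number $\alpha\ge\lambda(r-|U|)/\sqrt r\ge\sqrt k/2$. The remaining
components have norm at most $4\eps\sqrt k+64\eps\sqrt k$. Thus $\alpha^{-1}Hz_{U^c}$ is a combination
of at most $r$ columns of $G$, and it is within $136\eps$ of $e_1$.
\end{proof}

To turn an approximation into a vector of the kernel we use the quotient property of Gaussian
matrices (see~\cite{Woj} and~\cite[Section 11.3]{FR}). It states that if $G\in\RR^{k\times n}$ is
Gaussian and $n\ge2k$, then, with probability at least $1-e^{-ck}$, every $b\in\RR^k$ can be written as
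\begin{equation}\label{quot}
b=Gu\qquad\text{with}\qquad\|u\|_1\;\le\;\frac{C\|b\|_2}{\sqrt{\log(en/k)}} .
\end{equation}

\begin{theorem}\label{th:sharp}
Fix $0<\gamma<1$ and let $r/t\to\infty$. Put
\[
m_*\;=\;\frac{2\log\binom Nr}{\log(r/t)},
\]
and let $P$ be the probability that a $k\times N$ Gaussian matrix has the universal partial NSP of
order $(r,t)$.
\begin{itemize}
\item[(i)] If $k\ge r+(1+\gamma)m_*$, then $P\to1$.
\item[(ii)] If $k\le r+(1-\gamma)m_*$ and $\log(N/r)/\log\log(r/t)\to\infty$, then $P\to0$.
\item[(iii)] If $k\le(1-\gamma)(r+m_*)$, then $P\to0$, with no further condition on $N$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $R=r/t$, and recall that $r\log(N/r)\le\log\binom Nr\le r\log(eN/r)$.

(i) We have $\Lambda^2\le R^{1/(1+\gamma)}$ and $m\ge2r\log(N/r)/\log R\to\infty$. Since $N\ge2r$, also
$\log(eN/t)\le C\log(N/r)\log R$. Therefore
\[
\frac{\Lambda^2\,t\log(eN/t)}{m}\;\le\;C\,R^{-\gamma/(1+\gamma)}\log^2R\;\to\;0,
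\]
and Theorem~\ref{th:gauss} applies.

(ii) The property fails if $k\le r$, so assume $m\ge1$. Choose disjoint sets $S,I_1,I_2\subset[N]$ with
$|S|=t$ and $|I_1|=|I_2|=n=\lfloor(N-t)/2\rfloor$. The vector $y=A\mathbf 1_S$ is independent of
$A_{I_1}$, and $\|y\|_2\le2\sqrt{kt}$ with high probability. Let $\eps=R^{-1/2}$, so that
$L=\frac12\log R\le r$, and let $\nu=\log(n/r)$. As $N/r\to\infty$, we eventually have
\[
mL\;\le\;(1-\gamma)\,r\log(eN/r)\;\le\;(1-\gamma/2)\,r\nu .
\]
By Proposition~\ref{prop:cover}, with high probability there is an $x$ supported on a set
$T\subset I_1$, $|T|=r$, such that
\[
\|y-Ax\|_2\;\le\;136\,\eps\|y\|_2\;\le\;272\,t\sqrt{k/r}.
\]
Now $k/r\le1+\nu/L=o(\nu)$, so $n\ge2k$ eventually and $\log(en/k)=(1+o(1))\nu$. Applying~(\ref{quot})
to $A_{I_2}$, we get a vector $u$ supported on $I_2$ with $Au=y-Ax$ and
$\|u\|_1\le Ct\sqrt{k/(r\nu)}=o(t)$. The vector $v=\mathbf 1_S-x-u$ lies in $\NNN(A)$, and
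\[
\|v_S\|_1\;=\;t\;>\;\|u\|_1\;=\;\|v_{(S\cup T)^c}\|_1 ,
\]
in violation of~(\ref{nsp}).

(iii) We may again assume $k>r$. Then $m_*\ge\gamma r$, which gives
$\log(eN/r)\ge\frac\gamma2\log R$. Both hypotheses of (ii) follow.
\end{proof}

\section{Noisy measurements and support detection}

For inexact data we replace~(\ref{pbp}) by
\begin{equation}\label{noisy}
\min\|x_{T^c}\|_1\quad\operatorname{s.t.}\quad\|Ax-y\|_2\le\eta .
\end{equation}
The bounds below hold at every location, with the same number of measurements as above.

\begin{theorem}\label{th:noise}
Let $A$ be Gaussian and assume~(\ref{cond}). With probability at least $1-3e^{-m}$, the following holds
for all $T$ with $|T|=r$, all $\bar x\in\RR^N$, and all $y,\eta$ with $\|A\bar x-y\|_2\le\eta$. If
$\hat x$ solves~(\ref{noisy}) and $h=\hat x-\bar x$, then
\[
\|h_{T^c}\|_2\;\le\;E:=\frac{\sigma_t(\bar x_{T^c})_1}{\sqrt t}+4eC_1\Lambda\frac{\eta}{\sqrt m},
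\qquad\qquad
\|h_T\|_2\;\le\;C\,\frac km\,\Lambda E .
\]
\end{theorem}

\begin{proof}
Let $S$ index the $t$ largest components of $\bar x_{T^c}$ in absolute value, and let
$\sigma=\sigma_t(\bar x_{T^c})_1$. From $\|\hat x_{T^c}\|_1\le\|\bar x_{T^c}\|_1$ we get
\begin{equation}\label{cone}
\|h_{T^c}\|_1\;\le\;2\|h_S\|_1+2\sigma\;\le\;2\sqrt t\,\|h_{T^c}\|_2+2\sigma .
\end{equation}
Inserting this and $\|Ah\|_2\le2\eta$ into~(\ref{robust}) gives
$\|h_{T^c}\|_2\le\sigma/\sqrt t+4\eta/\tau=E$. Then~(\ref{cone}) gives $\|h_{T^c}\|_1\le4\sqrt tE$.

For the second bound let $r\ge1$. By~(\ref{width}), (\ref{cond}), Chevet's inequality, and
concentration, with probability at least $1-e^{-k}$ we have $\|Au\|_2\le C\sqrt k$ on the set
in~(\ref{width}). Hence $\|A_Th_T\|_2\le2\eta+C\sqrt kE\le C\sqrt kE$. The least singular value of a
$k\times r$ Gaussian matrix is below $a(m+1)/(e\sqrt k)$ with probability at most $a^{m+1}$
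(see~\cite{CD} and~\cite[Proposition A.3]{HMT}; for $r=1$ this is the usual $\chi^2$ bound).
Taking $a=1/(e\Lambda)$ and a union bound over $T$ completes the proof.
\end{proof}

The factor $\Lambda$ in the bound on $h_{T^c}$ is essentially unavoidable for this matrix, whatever
the decoder.

\begin{proposition}
Fix $0<\gamma<1$. Assume~(\ref{cond}), $\Lambda\to\infty$, and $\log(N/r)/\log\log\Lambda\to\infty$.
With high probability, there are a set $T\not\ni1$ of size $r$ and a vector $v$ with $v_{T^c}=e_1$ and
$\|Av\|_2\le\Lambda^{-1+\gamma}\sqrt m$.
\end{proposition}

\begin{proof}
Condition~(\ref{cond}) gives $m\ge\log N$, so $\log\Lambda\le r$. Thus Proposition~\ref{prop:cover}
applies to the last $N-1$ columns, with $\eps=\Lambda^{-1+\gamma/2}$ and with the normalized first
column as $y$. It yields $T$ and $v$ with $\|Av\|_2\le272\,\eps\sqrt k$. It remains to note that
$k/m\le1+2\log\Lambda$, because $m\log\Lambda\ge r\log2$.
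\end{proof}

Indeed, the two signals $\pm\eta v/\|Av\|_2$ are both consistent with $y=0$. On one of them, any
decoder makes an error of at least $\Lambda^{1-\gamma}\eta/\sqrt m$ outside $T$. The proposition also
shows that the first column, projected onto $\RRR(A_T)^\perp$, has norm $o(\sqrt m)$. So the partial
restricted isometry property of~\cite{BSV} fails for $A/\sqrt m$ at this location, although recovery
from exact data succeeds.

We end with an application in which $T$ depends on $A$ and nothing is known about the support at the
start. Consider the following form of the iterative support detection method of~\cite{WY}. Begin with
$T=\emptyset$. In each round, solve~(\ref{pbp}), and add to $T$ the indices of the $t$ components of the
solution outside $T$ that are largest in absolute value. For integers $1\le u\le p$, let
$\mathcal D(p,u)$ be the set of $p$-sparse vectors such that $x^*_{j+u}\le x^*_j/2$ for all $j$.

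\begin{corollary}
Let $p\le N/16$, and let $A$ be Gaussian with $k\ge Cp\log(N/u)/\log(2p/u)$. With probability at least
$1-e^{-k/2}$, the following holds for every $\bar x\in\mathcal D(p,u)$. After $\lfloor p/u\rfloor$
rounds with $y=A\bar x$ and $t=4u$, the solution of~(\ref{pbp}) is $\bar x$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{th:gauss} and~\ref{th:order} with $r=4p$. Then~(\ref{third}) holds for all $T$ with
$|T|\le r$, which includes every set built by the method. In a given round, let $\hat x$ be the computed
solution, let $\hat S$ be the set added to $T$, and define $h$, $S$, and $\sigma$ as in
Theorem~\ref{th:noise} and its proof. By~(\ref{third}) and the first inequality in~(\ref{cone}),
$\|h_{T^c}\|_1\le4\sigma$. The choice of $\hat S$ gives
$\|\bar x_S\|_1-\|\bar x_{\hat S}\|_1\le\|h_{T^c}\|_1$. Subvectors of $\bar x$ inherit the decay
condition, so
\[
\|\bar x_{(T\cup\hat S)^c}\|_1\;\le\;5\,\sigma_{4u}(\bar x_{T^c})_1\;\le\;\tfrac58\,\sigma_u(\bar x_{T^c})_1 .
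\]
Unless $\bar x_{T^c}$ is already $u$-sparse, $\hat S$ thus contains more than $u$ indices of the
support. After $\lfloor p/u\rfloor$ rounds $\bar x_{T^c}$ is $u$-sparse, and Theorem~\ref{th:bsv}
applies.
\end{proof}

For comparison, the success of~(\ref{bp}) depends only on the support and the signs of $\bar x$. For
$p\ge2$, it therefore needs order $p\log(N/p)$ rows to recover all of $\mathcal D(p,u)$, whatever the
matrix.

\section{Concluding Remarks}

When one matrix must serve every location, knowing all but $t$ elements of the support divides the
logarithmic factor of Compressed Sensing by $\log(2s/t)$, down to the level of $\OOO(s)$ measurements.
For Gaussian matrices and $r/t\to\infty$, the number of measurements is known to first order.
Our lower bounds also apply when the components in $T$ receive a positive weight in the objective, since
this only adds a non-negative term to the left hand side of~(\ref{nsp}).

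Two finer questions remain open. The first is the best leading constant over all matrices. When
$r/t\to\infty$ and $m_*/r\to\infty$, (\ref{packing}) and Theorem~\ref{th:sharp} place the optimal $k$
between $(\frac14-o(1))m_*$ and $(1+o(1))m_*$. A similar ratio of logarithms, with a similar gap, occurs
for Euclidean superimposed codes~\cite{EG,FuRu}. The second is the order of the excess $k-r$ when it is
much smaller than $r$. We have found it for Gaussian matrices under the growth condition of
Theorem~\ref{th:sharp}(ii). For general matrices our only lower bound in this range is
Corollary~\ref{cor:excess}.

\end{document}
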